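# A short proof of asymptotic normality for the spline estimator of a treatment effect under outcome dependent sampling and a mismeasured outcome

Claude

*Autonomous unpublished manuscript*

**Summary.** When subjects are sampled on the basis of an error-prone diagnosis, both the outcome regression and the covariate distribution are distorted. Zeng et al. (2023) corrected both distortions with a penalized B-spline estimator of the average treatment effect (ATE). Their main theorem gives its consistency, asymptotic normality, bias and sandwich variance. In this paper, we give a short self-contained proof of that theorem, with its regularity conditions made explicit. We reduce the growing system of estimating equations to one scalar function with bounded derivatives and expand that function. The only probabilistic tools are Chebyshev's inequality and the Lindeberg theorem. The proof covers the whole original range of knot numbers and penalties, and shows in addition that the variance has exact order $1/n$.

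**Key words:** Average treatment effect; Outcome dependent sampling; Outcome mismeasurement; Penalized spline.

## 1. Introduction

Outcome-dependent sampling (ODS) makes the study of rare diseases affordable, but the resulting sample does not represent the target population. If the disease prevalence is known, the ATE can be recovered by reweighting cases and controls (van der Laan, 2008). Misclassification of the outcome is a second source of bias. Shu and Yi (2019) corrected for it in causal estimation, and Beesley and Mukherjee (2022) handled it together with selection in association studies.

Zeng et al. (2023) treated both problems for the ATE. After an identification formula and a standard fixed-dimensional result for a generalized linear model, they studied a generalized additive model (GAM), fitted with the penalized splines of Marx and Eilers (1998). Their main result, Theorem 3.2, is the limit theorem for this GAM-EE estimator. We refer throughout to the arXiv version, as we have not had access to the full text of the later article of Zeng et al. (2026).

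The original proof expands the whole parameter vector, whose dimension grows with $n$. It inverts a block Hessian and bounds the perturbation of each block. It also carries over several lemmas that Yoshida and Naito (2014) proved for canonical links, and uses the fine expansion of spline error due to Barrow and Smith (1978). General sieve theory (Chen et al., 2014) offers another route, but leaves a convergence rate and stochastic equicontinuity to be verified.

In this paper, we add to the estimator one linear combination of its estimating equations. This does not change its value, and the multipliers can be chosen to make the resulting scalar function nearly flat. The key observation is that these multipliers are uniformly bounded. With $K$ knots, the quadratic Taylor remainder is therefore $O_p(K/n)$, which is negligible under the original condition $K=o(n^{1/2})$. We need no inverse of a sample Hessian, no entropy bound and no expansion of the spline error. From spline theory we use two textbook facts, stated in Appendix A.2.1.

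The individual ideas have precedents. Testing a score equation against a representer is the method of Newey (1994), Shen (1997) and Chen et al. (2014); see also van der Laan et al. (2025). Comparison with a population maximizer is used by Stone (1986) and, with penalties, by Huang and Su (2021) and Kong et al. (2026). Our bound on the multipliers combines the band-matrix argument of Demko et al. (1984) with an estimate familiar from backfitting (Mammen et al., 1999). Huang (2003) gives related bounds for spline projections. We prove what we need of each idea.

Section 2 sets out the model and identifies the ATE. Section 3 defines the estimator and states the theorem. Section 4 is a brief discussion, and Appendix A contains the proofs.

## 2. Identifiability of average treatment effect

### 2.1 Ordinary scenario

Let $T$ be a binary treatment, $Y$ a binary outcome with potential values $Y(0),Y(1)$, and $X$ a covariate vector. The symbols $\mathbb P$ and $\mathbb E$ refer to the target population, and $\tau=\mathbb E[Y(1)-Y(0)]$.

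**Assumption 1** (consistency). $Y=TY(1)+(1-T)Y(0)$.

**Assumption 2** (positivity). $0<\mathbb P(T=1\mid X)<1$.

**Assumption 3** (unconfoundedness). $(Y(1),Y(0))\perp T\mid X$.

These give $\tau=\mathbb E[g_1(X)-g_0(X)]$, where $g_t(x)=\mathbb E[Y\mid T=t,X=x]$.

### 2.2 ODS with measurement error

Let $Y^*$ be the recorded outcome and $S$ the indicator of selection.

**Assumption 4** (selection). $S\perp(Y,X,T)\mid Y^*$.

**Assumption 5** (measurement). $Y^*\perp(X,T)\mid Y$.

The prevalence $v=\mathbb P(Y=1)$ and the rates $p_{ij}=\mathbb P(Y^*=j\mid Y=i)$ are known, and $\kappa=1-p_{01}-p_{10}\ne0$. Hence $v_1=\mathbb P(Y^*=1)=p_{01}+\kappa v$ and $v_0=1-v_1$ are known too.

Write $P$ for the law of $O=(Y^*,T,X)$ given $S=1$, and for expectation under it. Both outcome groups are sampled, so $\pi_y=P(Y^*=y)>0$ for $y=0,1$. Put $\omega(y)=v_y/\pi_y$ and $s_0=\omega(0)/\omega(1)$.

**Lemma 2.1.** *Under Assumptions 1–5, for every integrable $\chi$,*
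$$\mathbb E[\chi(O)]=P[\omega(Y^*)\chi(O)],\tag{1}$$
$$\operatorname{logit}P(Y^*=1\mid T=t,X)=\log s_0+\operatorname{logit}\{p_{01}+\kappa g_t(X)\}.\tag{2}$$
*Consequently $g_0$, $g_1$ and $\tau=P[\omega(Y^*)\{g_1(X)-g_0(X)\}]$ are identifiable.*

## 3. Estimation of ATE $\tau$

### 3.1 A generalized additive model based estimator

We recall the estimator of Zeng et al. (2023). Write $\sigma=\operatorname{expit}$, and suppose that
$$g_t(x)=\sigma(\tilde\eta(t,x)),\qquad \tilde\eta(t,x)=\tilde at+\sum_{j=1}^D\tilde\eta_j(x_j).\tag{3}$$
Let $\phi(z)=\operatorname{logit}\{p_{01}+\kappa\sigma(z)\}$ and $h_s(z)=\sigma(\log s+\phi(z))$. By (2), the sample follows a binary regression with mean $h_{s_0}(\tilde\eta)$. One observation has log-likelihood and score
$$\ell(s,z)=Y^*\log h_s(z)+(1-Y^*)\log\{1-h_s(z)\},\qquad U(s,z)=\partial_z\ell=\{Y^*-h_s(z)\}\phi'(z).$$

Let $B=(B_{-p+1},\dots,B_K)^{\mathsf T}$ be the B-splines of degree $p\ge0$ with knots $k/K$, where $K=K_n$. For $\beta=(b_1,\dots,b_D,a)$, set
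$$Z(t,x)=(B(x_1),\dots,B(x_D),t),\qquad \eta_\beta=Z^{\mathsf T}\beta.$$
Vectors are columns. Inside an expectation, a function of $(t,x)$ written without arguments is evaluated at $(T,X)$. With $\Delta_m$ the difference matrix of order $m\ge1$, the penalty matrix is
$$J=n^{-1}\operatorname{diag}(\lambda_{1n}\Delta_m^{\mathsf T}\Delta_m+\gamma_nI,\ \dots,\ \lambda_{Dn}\Delta_m^{\mathsf T}\Delta_m+\gamma_nI,\ 0).$$
Let $J_0$ be the same matrix with $\gamma_n=0$, and let $\lambda_n=\max_j\lambda_{jn}$.

The parameter is $\theta=(s,\beta,u)$, where $u=(u_{ty})_{t,y\in\{0,1\}}$. Define
$$\psi(s,\eta,u)=\begin{pmatrix}sv_1(1-Y^*)-v_0Y^*\\ U(s,\eta(T,X))\,Z(T,X)\\ \big[\,1\{Y^*=y\}\{u_{ty}-\sigma(\eta(t,X))\}\,\big]_{t,y}\end{pmatrix}.\tag{4}$$
With $P_n$ the sample average, $\hat\theta$ solves
$$\Psi_n(\theta):=P_n\psi(s,\eta_\beta,u)-(0,J\beta,0)=0.\tag{5}$$
The GAM-EE estimator is $\hat\tau=q^{\mathsf T}\hat\theta$, where $q^{\mathsf T}\theta=\sum_yv_y(u_{1y}-u_{0y})$.

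Adding to the $b_j$ constants that sum to zero changes neither $\eta_\beta$ nor $J_0\beta$. We therefore work on the orthogonal complement of these directions,
$$\mathcal B=\{\beta:\mathbf 1^{\mathsf T}b_1=\dots=\mathbf 1^{\mathsf T}b_D\},\qquad \Theta=\mathbb R\times\mathcal B\times\mathbb R^4.$$
All vectors $Z(t,x)$ and $J_0\beta$ lie in $\mathcal B$. Thus every root of (5) automatically lies in $\Theta$ when $\gamma_n>0$.

### 3.2 Asymptotic properties

Let $\beta_0\in\mathcal B$ minimize the Kullback–Leibler divergence
$$\mathrm{KL}(\beta)=P[\ell(s_0,\tilde\eta)-\ell(s_0,\eta_\beta)].$$
Put $\eta_0=\eta_{\beta_0}$, $u_{0,ty}=P[\sigma(\eta_0(t,X))\mid Y^*=y]$ and $\theta_0=(s_0,\beta_0,u_0)$. Let $\tilde\psi=\psi(s_0,\tilde\eta,u_0)$ and $\tilde{\mathbf B}=P[\tilde\psi\tilde\psi^{\mathsf T}]$. The expected Jacobian $\tilde{\mathbf H}$, taken at the true index and with $\gamma_n=0$, is given by
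$$\tilde{\mathbf H}\theta=\frac{d}{d\epsilon}P\psi(s_0+\epsilon s,\tilde\eta+\epsilon\eta_\beta,u_0+\epsilon u)\Big|_{\epsilon=0}-(0,J_0\beta,0).$$
Its inverse is taken on $\Theta$, since for $D\ge2$ it is singular on the full space.

The variance and bias in the theorem of Zeng et al. (2023) are
$$\mathbf V=n^{-1}q^{\mathsf T}\tilde{\mathbf H}^{-1}\tilde{\mathbf B}\{\tilde{\mathbf H}^{-1}\}^{\mathsf T}q,\qquad \mathrm{Bias}=\mathrm{Bias}_\lambda+\mathrm{Bias}_a,\tag{6}$$
where $\mathrm{Bias}_\lambda=q^{\mathsf T}\tilde{\mathbf H}^{-1}(0,J\beta_0,0)$ and
$$\mathrm{Bias}_a=\mathbb E\Big[\{\sigma'(\tilde\eta(1,X))-\sigma'(\tilde\eta(0,X))\}\sum_{j=1}^D\frac{\tilde\eta_j^{(p+1)}(X_j)}{K^{p+1}(p+1)!}\mathrm{Br}_{p+1}(KX_j)\Big].\tag{7}$$
Here $\mathrm{Br}_{p+1}$ is the Bernoulli polynomial on $[0,1)$, extended with period one. The signs in $q$ and $\tilde{\mathbf H}$ are those dictated by the estimator; some are misprinted in the original.

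**Theorem 3.1** (Theorem 3.2 of Zeng et al., 2023). *Suppose that Assumptions 1–5, model (3) and the regularity conditions of Appendix A.2.2 hold. Let $\delta_n=K^{-p-1}+\lambda_nK^{1-m}/n$.*

*(i) For every sufficiently small $\epsilon>0$, with probability tending to one, (5) has exactly one root in $\Theta$ with $\|\eta_{\hat\beta}-\tilde\eta\|_\infty<\epsilon$. The resulting $\hat\tau$ is consistent for $\tau$.*

*(ii) There is a nonrandom remainder $e_n=o(K^{-p-1})+O(\delta_n^2)=o(\delta_n)$ such that*
$$\mathbf V^{-1/2}(\hat\tau-\tau-\mathrm{Bias}-e_n)\overset{d}{\to}N(0,1).\tag{8}$$

*(iii) $\mathrm{Bias}=O(\delta_n)$ and $\mathbf V\asymp n^{-1}$. In particular, under the tuning*
$$K\asymp n^{1/(2p+3)},\qquad \lambda_n=O(n^{(p+m+1)/(2p+3)}),\tag{9}$$
*we have $\mathrm{Bias}=O(n^{-(p+1)/(2p+3)})$ and $\mathbf V=O(n^{-2(p+1)/(2p+3)})$.*

**Remark 1.** The likelihood need not be concave, so a root has to be specified. The original proof expands around $\theta_0$ and so concerns a root near the truth. Part (i) proves that this root exists and is locally unique.

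**Remark 2.** The original proof bounds $\mathbf V$ by $O(K/n)$. Part (iii) removes the factor $K$ and supplies a matching lower bound.

**Remark 3.** The original statement calls Bias the asymptotic mean and displays no remainder. Its proof discards terms of order $o(K^{-p-1})$ and $o_p(\lambda_nK^{1-m}/n+\sqrt{K/n})$ (Lemma B2 and Step 2 there), and $e_n$ lies within that allowance. The next result, which is not needed for the theorem, shows that $e_n$ can be deleted under mild smoothness but not in general.

**Proposition 3.1.** *In the setting of Theorem 3.1, suppose that (9) holds and that the population density of $(T,X)$ is Lipschitz in $x$.*

*(i) If each $\tilde\eta_j^{(p+1)}$ has bounded variation, then (8) holds with $e_n=0$.*

*(ii) For every $p$, there is a model with $D=1$, uniform $X$ and $\tilde\eta_1\in C^{p+1}$ for which (8) fails with $e_n=0$.*

## 4. Discussion

The ATE is a single number, so only one combination of the estimating equations needs an accurate expansion. For the spline coefficients, the crude rate $\sqrt{K/n}$ is enough. Apart from the lower bound on the variance, the argument uses only that the adjusted link is smooth with a nonvanishing derivative. It should therefore adapt to other smooth contrasts, such as the causal risk ratio.

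Like the original theorem, ours concerns independent sampling from $P$ with nonrandom tuning parameters. We make no claim about data-driven tuning or about roots far from the truth.

## Appendix A. Technical Details of Sections 2–3

### A.1 Proof of Lemma 2.1

By Assumption 4, the law of $(T,X)$ given $Y^*$ is the same under $P$ and $\mathbb P$. Averaging over $Y^*$ gives (1). Thus $P$ has density $1/\omega(Y^*)$ with respect to the population law of $O$, so selection multiplies the odds of $Y^*=1$ given $(T,X)$ by $s_0$. Assumption 5 gives $\mathbb P(Y^*=1\mid T=t,X)=p_{01}+\kappa g_t(X)$, and (2) follows. Since $\kappa\neq0$, (2) can be solved for $g_t$. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 Notations

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, which is taken large. We write $|\cdot|$ for the Euclidean norm and set
$$\|\beta\|^2=a^2+K^{-1}\sum_j|b_j|^2,\qquad \|\theta\|^2=s^2+\|\beta\|^2+|u|^2,\qquad \|f\|_2^2=P[f(0,X)^2+f(1,X)^2].$$
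The dual norm on $\mathcal B$ or $\Theta$ is $\|L\|_*=\sup_{\|\zeta\|\le1}|L^{\mathsf T}\zeta|\le\sqrt K|L|$.

The weight $w=h_{s_0}(\tilde\eta)\{1-h_{s_0}(\tilde\eta)\}\phi'(\tilde\eta)^2$ satisfies $w\asymp1$, and (2) gives
$$P[U(s_0,\tilde\eta)\mid T,X]=0,\qquad P[\partial_zU(s_0,\tilde\eta)\mid T,X]=-w.\tag{A.1}$$
Put $\langle f,f'\rangle=P[wff']$. The derivative of the ATE in the direction $f$ is
$$\dot\tau(f)=\mathbb E[\sigma'(\tilde\eta(1,X))f(1,X)-\sigma'(\tilde\eta(0,X))f(0,X)].$$
Let $\Psi$ be $\Psi_n$ with $P$ in place of $P_n$.

We use two standard facts (de Boor, 1978, Chapters IX–XII).

**(S1)** The $B_k$ are nonnegative translates of one another and sum to one on $[0,1]$. Each has integral $1/K$ over $\mathbb R$ and is supported on $p+1$ knot intervals. For a union $I$ of knot intervals, $\int_I(\sum_kc_kB_k)^2\asymp K^{-1}\sum_kc_k^2$, where $k$ runs over the B-splines active on $I$.

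**(S2)** If $1\le k\le p+1$ and $f^{(k-1)}$ is Lipschitz on $[0,1]$, then some spline $B^{\mathsf T}c$ is within $O(K^{-k})$ of $f$ in the supremum norm.

#### A.2.2 Regularity conditions for Theorem 3.1

**(C1)** The observations are independent with law $P$. The density of $X$ on $[0,1]^D$ is bounded away from zero and infinity, under $P$ or equivalently under $\mathbb P$.

**(C2)** $K\to\infty$ and $K=o(n^{1/2})$.

**(C3)** The penalties are nonnegative, $\lambda_n=o(n/K)$ and $\gamma_n=o(\lambda_nK^{-m})$.

**(C4)** Each $\tilde\eta_j$ has a bounded derivative of order $p+1$.

These are conditions (B1)–(B5) and the smoothness assumption of Zeng et al. (2023), with three implicit requirements written out. First, their (B1) does not state bounds on the density, but their proof treats the spline Gram matrix as having exact order $1/K$, and (C1) is the customary condition for this (Stone, 1985). Second, they bound the approximation error by $O(K^{-p-1})$, which uses the boundedness in (C4). Third, that error vanishes only if $K\to\infty$.

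Note that (C3) gives $\delta_n\lesssim1/K$.

#### A.2.3 Lemmas for Theorem 3.1

The three lemmas below are proved in A.2.5.

**Lemma A1** (splines).

*(i) For additive $f=at+\sum_jf_j(x_j)$, we have $Pf^2\asymp\|f\|_2^2\asymp a^2+\int(\sum_jf_j)^2$, and the square-integrable additive functions form a complete space. For $\beta\in\mathcal B$, we have $\|\eta_\beta\|_2\asymp\|\beta\|$ and $\|\eta_\beta\|_\infty\lesssim\sqrt K\|\beta\|$.*

*(ii) We have $\|J\beta\|_*\lesssim\|\beta\|$ and $\|(J-J_0)\beta\|_*\lesssim\delta_n\|\beta\|$. There is $\beta^*\in\mathcal B$ such that $\|\eta_{\beta^*}-\tilde\eta\|_\infty\lesssim K^{-p-1}$ and $\|J\beta^*\|_*$ is both $O(\delta_n)$ and $o(1/K)$.*

*(iii) For nonrandom, uniformly bounded functions $\chi_n$ of $O$, and for $t$ equal to $0$, $1$ or $T$,*
$$\|(P_n-P)\chi_nZ(t,X)\|_*=O_p(\sqrt{K/n}),\qquad \sup_{\|\beta\|\le1}|(P_n-P)\chi_n\eta_\beta(t,X)^2|=o_p(1).$$

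**Lemma A2** (roots). *The minimizer $\beta_0$ exists, with $\|\eta_0-\tilde\eta\|_2\lesssim K^{-p-1}$ and $\|J\beta_0\|_*\lesssim\delta_n$. The function $\Psi$ has a zero $\bar\theta=(s_0,\bar\beta,\bar u)\in\Theta$ with $\|\bar\theta-\theta_0\|\lesssim\delta_n$. Both $\eta_0$ and $\eta_{\bar\beta}$ tend uniformly to $\tilde\eta$. With probability tending to one, the root in Theorem 3.1(i) exists and is unique, and $\|\hat\theta-\bar\theta\|=O_p(\sqrt{K/n})$.*

**Lemma A3** (multipliers). *The matrix $\tilde{\mathbf H}$ is invertible on $\Theta$. The entries of $\alpha=(\alpha_s,\alpha_\beta,\alpha_u)=-\{\tilde{\mathbf H}^{-1}\}^{\mathsf T}q$ are bounded uniformly in $n$, and $n\mathbf V=P(\alpha^{\mathsf T}\tilde\psi)^2\asymp1$.*

#### A.2.4 Proof of Theorem 3.1

**Step 1: We reduce the problem to a nearly flat scalar function.** Define
$$F(\theta)=\alpha^{\mathsf T}\psi(s,\eta_\beta,u),\qquad \Phi_n(\theta)=q^{\mathsf T}\theta+\alpha^{\mathsf T}\Psi_n(\theta),\qquad \Phi(\theta)=q^{\mathsf T}\theta+\alpha^{\mathsf T}\Psi(\theta).$$
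Then $\Phi_n-\Phi=(P_n-P)F$. Put $\bar\tau=q^{\mathsf T}\bar\theta$ and $\tau_0=q^{\mathsf T}\theta_0$. The definition of $\theta_0$ gives $\Psi(\theta_0)=-(0,J\beta_0,0)$, so
$$\Phi_n(\hat\theta)=\hat\tau,\qquad \Phi(\bar\theta)=\bar\tau,\qquad \Phi(\theta_0)=\tau_0+\mathrm{Bias}_\lambda.\tag{A.2}$$

By (4), $F$ depends on $\theta$ only through the seven numbers $(s,\eta_\beta(0,X),\eta_\beta(1,X),u)$. By Lemma A3 and (S1), $\alpha_\beta^{\mathsf T}Z$ is bounded. Hence $F$ and its first two derivatives in these seven variables are bounded on compact subsets of $\{s>0\}$, uniformly in $O$ and $n$.

The choice of $\alpha$ gives $\nabla\Phi(\theta)^{\mathsf T}=\alpha^{\mathsf T}\{\Psi'(\theta)-\tilde{\mathbf H}\}$. Let $\theta$ lie on the segment from $\theta_0$ to $\bar\theta$. The derivatives of $\psi$ do not involve $u$, so $\Psi'(\theta)$ differs from $\tilde{\mathbf H}$ only in having $\eta_\beta$ for $\tilde\eta$ and $J$ for $J_0$. The bounded second derivatives, the Cauchy–Schwarz inequality and Lemmas A1–A2 yield
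$$\|\nabla\Phi(\theta)\|_*\lesssim\|\eta_\beta-\tilde\eta\|_2+\delta_n\lesssim\delta_n.\tag{A.3}$$

**Step 2: We prove normality around $\bar\tau$.** By (A.3) and Lemma A1(iii), $\|\nabla\Phi_n(\bar\theta)\|_*=O_p(\delta_n+\sqrt{K/n})$. Expand $\Phi_n(\hat\theta)$ around $\bar\theta$. By Lemmas A1–A2, the quadratic remainder is of order
$$\|\hat\theta-\bar\theta\|^2+\sum_{t=0,1}P_n\eta_{\hat\beta-\bar\beta}(t,X)^2=O_p(K/n).$$
Therefore
$$\hat\tau-\bar\tau=(P_n-P)F(\bar\theta)+O_p(\delta_n\sqrt{K/n}+K/n)=(P_n-P)F(\bar\theta)+o_p(n^{-1/2}),$$
where the last equality uses $\delta_n\lesssim1/K$ and (C2).

The variables $F(\bar\theta)$ are uniformly bounded. By Lemma A2, they are within $O(\delta_n)$ of $\alpha^{\mathsf T}\tilde\psi$ in $L^2(P)$, and their mean is $\alpha_\beta^{\mathsf T}J\bar\beta=O(\delta_n)$. Their variance is thus $n\mathbf V+o(1)$, and $n\mathbf V\asymp1$. The Lindeberg theorem gives
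$$\mathbf V^{-1/2}(\hat\tau-\bar\tau)\overset{d}{\to}N(0,1).$$

**Step 3: We identify the penalty bias.** By (A.2), (A.3) and the mean value theorem, $\bar\tau=\tau_0+\mathrm{Bias}_\lambda+O(\delta_n^2)$. Also $|\mathrm{Bias}_\lambda|=|\alpha_\beta^{\mathsf T}J\beta_0|\lesssim\delta_n$. So (8) holds with
$$e_n=\bar\tau-\tau-\mathrm{Bias}=(\tau_0-\tau)-\mathrm{Bias}_a+O(\delta_n^2).\tag{A.4}$$

**Step 4: We show that $\mathrm{Bias}_a$ and $\tau_0-\tau$ are both $o(K^{-p-1})$.** The function $\mathrm{Br}_{p+1}$ is bounded and periodic with mean zero. The claim for $\mathrm{Bias}_a$ is therefore the Riemann–Lebesgue lemma applied to (7).

By Lemma A1(i) and the Riesz theorem, there is a fixed additive $r_\infty$ with $\dot\tau(f)=\langle r_\infty,f\rangle$ for all additive $f$. By (1), $\tau_0=\mathbb E[\sigma(\eta_0(1,X))-\sigma(\eta_0(0,X))]$, so
$$\tau_0-\tau=\langle r_\infty,\eta_0-\tilde\eta\rangle+O(K^{-2p-2}).$$
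For every spline $f=\eta_\beta$, the first-order condition at $\beta_0$ is $P[U(s_0,\eta_0)f]=0$. Expanding it with (A.1) gives $|\langle f,\eta_0-\tilde\eta\rangle|\lesssim\|f\|_\infty K^{-2p-2}$. Subtracting,
$$|\tau_0-\tau|\lesssim K^{-p-1}\|r_\infty-f\|_2+K^{-2p-2}(1+\|f\|_\infty).\tag{A.5}$$
Lipschitz functions are dense in $L^2[0,1]$, so by (S2) we can choose splines $f$ with $\|r_\infty-f\|_2\to0$. Lemma A1(i) then gives $\|f\|_\infty\lesssim\sqrt K$, and the bound (A.5) is $o(K^{-p-1})$.

This proves (ii) and $\mathrm{Bias}=O(\delta_n)$. Consistency follows because $\delta_n$ and $\mathbf V$ tend to zero. Under (9), $\delta_n\asymp n^{-(p+1)/(2p+3)}$, which completes (iii). ∎

#### A.2.5 Proof of Lemmas

**Proof of Lemma A1.** (i) By Assumption 2 and (1), $Pf^2\ge a^2P[\operatorname{Var}_P(T\mid X)]\gtrsim a^2$. The triangle inequality and (C1) then give the first equivalences. Completeness follows from the orthogonal decomposition
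$$\int\Big(\sum_jf_j\Big)^2=\sum_j\int(f_j-\bar f_j)^2+\Big(\sum_j\bar f_j\Big)^2,\qquad \bar f_j=\int_0^1f_j.$$
If the $\bar f_j$ are all equal, the right side is at least $\sum_j\int f_j^2$.

Given $\beta\in\mathcal B$, add to it the element of $\mathcal B^\perp$ that equalizes the means of $f_j=B^{\mathsf T}b_j$. This leaves $\eta_\beta$ unchanged and does not decrease $\|\beta\|$, so (S1) gives $\|\eta_\beta\|_2\gtrsim\|\beta\|$. The reverse bound is immediate from (S1). The supremum bound follows from
$$|Z|^2\le D+1,\qquad |\beta|\le\sqrt K\|\beta\|.\tag{A.6}$$

(ii) The first two bounds follow from (C3), because $\lambda_nK/n\to0$ and $\gamma_nK/n\lesssim\delta_n$. Approximate each $\tilde\eta_j$ by (S2), and project the coefficient vector onto $\mathcal B$ to obtain $\beta^*$. The projection only shifts components by constants that sum to zero. By (i), $\|\beta^*\|\lesssim1$.

Since the $B_k$ are translates, $\Delta_mb_j^*$ is the coefficient vector, on $[0,1-m/K]$, of the $m$th difference of $B^{\mathsf T}b_j^*$ with step $1/K$. By comparison with $\tilde\eta_j$, that difference is $O(K^{-m}+K^{-p-1})$. So (S1) gives $|\Delta_mb_j^*|\lesssim\sqrt K(K^{-m}+K^{-p-1})$, and
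$$\|J\beta^*\|_*\lesssim\frac{\lambda_nK}{n}(K^{-m}+K^{-p-1})+\frac{\gamma_nK}{n}.$$
By (C3), this is $O(\delta_n)$ and $o(1/K)$.

(iii) Since $|Z|$ is bounded, Chebyshev's inequality shows that $(P_n-P)\chi_nZ$ and $(P_n-P)\chi_nZZ^{\mathsf T}$ are $O_p(n^{-1/2})$ in the Euclidean and Frobenius norms. By (A.6), the two quantities in the lemma are $O_p(\sqrt{K/n})$ and $O_p(K/\sqrt n)=o_p(1)$. ∎

**Proof of Lemma A2.** *Population roots.* The function $h_{s_0}$ has a continuous nonvanishing derivative, and $\tilde\eta$ is bounded. Pinsker's inequality and Taylor's formula therefore give
$$\mathrm{KL}(\beta)\gtrsim P\min\{1,(\eta_\beta-\tilde\eta)^2\},\qquad \mathrm{KL}(\beta^*)\lesssim K^{-2p-2}.$$
Let $M$ be $0$ or $J$. Take any $\beta\in\mathcal B$ at which $\mathrm{KL}(\beta)+\beta^{\mathsf T}M\beta/2$ is no larger than at $\beta^*$, and put $d=\|\beta-\beta^*\|$ and $f=\eta_{\beta-\beta^*}$. As $M$ is positive semidefinite, $\beta^{*\mathsf T}M\beta^*-\beta^{\mathsf T}M\beta$ is at most $\beta^{*\mathsf T}M\beta^*$ and at most $2\beta^{*\mathsf T}M(\beta^*-\beta)$. With Lemma A1(i), we obtain
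$$\min(d^2,K^{-1})\lesssim\frac{Pf^2}{\max(1,\|f\|_\infty^2)}\le P\min(1,f^2)\lesssim K^{-2p-2}+\|M\beta^*\|_*\min(1,d).$$
The right side is $o(1/K)$, so the minimum on the left is $d^2$. It follows that $d\lesssim K^{-p-1}+\|M\beta^*\|_*$.

The sublevel sets in question are thus compact. Minimizers $\beta_0$ (for $M=0$) and $\bar\beta$ (for $M=J$) exist, and
$$\|\beta_0-\beta^*\|\lesssim K^{-p-1},\qquad \|\bar\beta-\beta^*\|\lesssim\delta_n.$$
Put $\bar\eta=\eta_{\bar\beta}$ and $\bar u_{ty}=P[\sigma(\bar\eta(t,X))\mid Y^*=y]$. Then $\Psi(\bar\theta)=0$, and the other nonrandom claims follow from Lemma A1(i)–(ii).

*Sample root.* The first equation in (5) gives $\hat s=v_0P_nY^*/\{v_1P_n(1-Y^*)\}=s_0+O_p(n^{-1/2})$. The second says that $\hat\beta$ is a stationary point of
$$L_n(\beta)=P_n\ell(\hat s,\eta_\beta)-\beta^{\mathsf T}J\beta/2.$$
Consider the convex set $\mathcal N=\{\beta\in\mathcal B:\|\eta_\beta-\tilde\eta\|_\infty<\epsilon\}$ for small $\epsilon$. By (A.1) and Lemma A1, with probability tending to one, for all $\beta\in\mathcal N$ and $\zeta\in\mathcal B$,
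$$-\zeta^{\mathsf T}\nabla^2L_n(\beta)\zeta\ge P_n[\{-\partial_zU(s_0,\tilde\eta)-C\epsilon\}\eta_\zeta^2]=P[(w-C\epsilon)\eta_\zeta^2]+o_p(1)\|\zeta\|^2\ge c\|\zeta\|^2.$$
So $L_n$ is strongly concave on $\mathcal N$ and has at most one stationary point there. Since $\Psi(\bar\theta)=0$,
$$\nabla L_n(\bar\beta)=(P_n-P)[U(s_0,\bar\eta)Z]+P_n[\{U(\hat s,\bar\eta)-U(s_0,\bar\eta)\}Z].$$
This has dual norm $O_p(\sqrt{K/n})=o_p(K^{-1/2})$.

The set $\mathcal N$ contains a closed ball of radius $c'K^{-1/2}$ around $\bar\beta$. With probability tending to one, strong concavity makes $L_n<L_n(\bar\beta)$ on its boundary. Hence $L_n$ has an interior maximizer $\hat\beta$, and $c\|\hat\beta-\bar\beta\|\le\|\nabla L_n(\bar\beta)\|_*=O_p(\sqrt{K/n})$.

Finally, $\hat u_{ty}$ is the average of $\sigma(\eta_{\hat\beta}(t,X))$ over the observations with $Y^*=y$. By Lemma A1, replacing $\hat\beta$ with $\bar\beta$ changes it by $O_p(\sqrt{K/n})$. The resulting average is $\bar u_{ty}+O_p(n^{-1/2})$. ∎

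**Proof of Lemma A3.** The matrix $\tilde{\mathbf H}$ is block triangular. Its diagonal blocks are $v_1\pi_0$, $-(P[wZZ^{\mathsf T}]+J_0)$ and a diagonal matrix with entries $\pi_y$. By Lemma A1(i), it is invertible on $\Theta$.

Put $r=\eta_{\alpha_\beta}$. Using (1), the equation $\tilde{\mathbf H}^{\mathsf T}\alpha=-q$ reads
$$\alpha_{u,0y}=-\alpha_{u,1y}=\omega(y),\qquad v_1\pi_0\alpha_s=-P[r\,\partial_sU(s_0,\tilde\eta)],$$
$$\langle r,\eta_\beta\rangle+\alpha_\beta^{\mathsf T}J_0\beta=\dot\tau(\eta_\beta).\tag{A.7}$$
Equation (A.7) holds for every $\beta$, since both sides vanish on $\mathcal B^\perp$. Taking $\beta=\alpha_\beta$ gives $\|\alpha_\beta\|^2\lesssim\dot\tau(r)\lesssim\|\alpha_\beta\|$. So $\|\alpha_\beta\|$, $\alpha_s$, $\alpha_u$ and the treatment coefficient of $r$ are bounded.

*Spline coefficients.* Let $\alpha_j$ be the $j$th block of $\alpha_\beta$, and let $r_j=B(x_j)^{\mathsf T}\alpha_j$. Taking $\eta_\beta=B_k(x_j)$ in (A.7) gives
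$$(A\alpha_j)_k=K\{\dot\tau(B_k(x_j))-\langle r-r_j,B_k(x_j)\rangle\},$$
$$A=K\,P[wB(X_j)B(X_j)^{\mathsf T}]+\frac{K\lambda_{jn}}n\Delta_m^{\mathsf T}\Delta_m.$$
The function $r-r_j$ does not depend on $x_j$ and is bounded in $L^1$. The density is bounded and $\int_0^1B_k\le1/K$. By Fubini's theorem, the entries of $A\alpha_j$ are therefore uniformly bounded.

The matrix $A$ is symmetric and has half-bandwidth at most $p+m$. By (S1), (C1) and (C3), its eigenvalues lie in a fixed interval $[c,C]$ with $c>0$. Thus
$$A^{-1}=C^{-1}\sum_{l\ge0}(I-A/C)^l.$$
Each row of $(I-A/C)^l$ has at most $2l(p+m)+1$ nonzero entries, each at most $(1-c/C)^l$ in absolute value. The absolute row sums of $A^{-1}$ are therefore bounded, and so are the entries of $\alpha_j$. In particular $n\mathbf V\lesssim1$.

*Lower bound.* We use the Cramér–Rao argument. The formula for $\alpha_u$ gives
$$\alpha^{\mathsf T}\tilde\psi=rU(s_0,\tilde\eta)+\omega(Y^*)\{g_1(X)-g_0(X)\}+\text{a function of }Y^*.$$
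Let $\mu=\mathbb P(Y^*=1\mid T,X)$ and $c_0=\mathbb E[T\sigma'(\tilde\eta)]/\mathbb E[\sigma'(\tilde\eta)]\in(0,1)$. Set
$$\xi=(Y^*-\mu)\phi'(\tilde\eta)(T-c_0).$$
Then $\mathbb E[\xi\mid T,X]=0$ and $\mathbb E[\xi Y^*]=\kappa\,\mathbb E[\sigma'(\tilde\eta)(T-c_0)]=0$. By (1), $\xi$ is orthogonal in $L^2(P)$ to the last two terms of $\alpha^{\mathsf T}\tilde\psi$. The function $t-c_0$ equals $\eta_\beta$ for some $\beta$ with $J_0\beta=0$, so (A.7) gives
$$P[\xi\,\alpha^{\mathsf T}\tilde\psi]=\langle r,t-c_0\rangle=\mathbb E[(1-c_0)\sigma'(\tilde\eta(1,X))+c_0\sigma'(\tilde\eta(0,X))]>0.$$
Neither this number nor $\xi$ depends on $n$. The Cauchy–Schwarz inequality gives $n\mathbf V\gtrsim1$. ∎

### A.3 Proof of Proposition 3.1

Let $\nu(t,x)$ be $w$ times the $P$-density of $(T,X)$. Let $d_j(x_j)$ be the integral, over the other coordinates $x_{-j}$, of $\sigma'(\tilde\eta(1,x))-\sigma'(\tilde\eta(0,x))$ times the population density of $X$. By (1) and (C4), both functions are Lipschitz.

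Testing $\dot\tau=\langle r_\infty,\cdot\rangle$ against functions of $x_j$ shows that the $j$th component of $r_\infty$ satisfies, almost everywhere,
$$r_{\infty,j}(x_j)\sum_t\int\nu\,dx_{-j}=d_j(x_j)-\sum_t\int(r_\infty-r_{\infty,j})\,\nu\,dx_{-j}.$$
The right side is Lipschitz, because $r_\infty-r_{\infty,j}$ is integrable and free of $x_j$. The factor on the left is Lipschitz and bounded away from zero. So $r_{\infty,j}$ has a Lipschitz version.

By (S2), we may then take $\|r_\infty-f\|_\infty\lesssim1/K$ in (A.5), which gives $\tau_0-\tau=O(K^{-p-2})$. Under (9), $n^{-1/2}\asymp K^{-p-3/2}$ and $\delta_n^2\lesssim K^{-p-2}$. Hence (A.4) becomes
$$e_n=-\mathrm{Bias}_a+o(n^{-1/2}).\tag{A.8}$$

(i) The function $d_j\tilde\eta_j^{(p+1)}$ has bounded variation, and $\mathrm{Br}_{p+1}(Kx)$ has a primitive of size $O(1/K)$. Integration by parts in (7) gives $\mathrm{Bias}_a=O(K^{-p-2})=o(n^{-1/2})$. Thus $e_n=o(\mathbf V^{1/2})$.

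(ii) In the population, let $X$ be uniform on $[0,1]$, let $T$ be an independent fair coin, and let $\tilde a=1$. Put
$$G(z)=\sigma'(1+z)-\sigma'(z),\qquad W(x)=\sum_{l\ge1}l^{-2}\cos\{2\pi2^lx-(p+1)\pi/2\}.$$
The function $W$ is continuous, and $G$ has no zero in $[-1/4,1/4]$. For small $\epsilon>0$ and $|z|\le1/8$, consider the equation
$$G(\tilde\eta_1)\,\tilde\eta_1^{(p+1)}=\epsilon W,\qquad \tilde\eta_1(0)=z,\qquad \tilde\eta_1^{(k)}(0)=0\quad(1\le k\le p).$$
It has a $C^{p+1}$ solution on $[0,1]$, which stays within $O(\epsilon)$ of $z$ and depends continuously on $z$. We can therefore choose $z$ so that $\int\tilde\eta_1=0$, which is the centering imposed by Zeng et al. (2023).

Let $K=2^L$ be the largest power of two not exceeding $n^{1/(2p+3)}$. The Fourier series
$$\frac{\mathrm{Br}_{p+1}(x)}{(p+1)!}=-2\sum_{k\ge1}(2\pi k)^{-p-1}\cos\{2\pi kx-(p+1)\pi/2\}$$
and (7) give
$$\mathrm{Bias}_a=-\epsilon K^{-p-1}\sum_{l\ge L}l^{-2}(2\pi2^{l-L})^{-p-1}.$$
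Thus $\sqrt n\,|\mathrm{Bias}_a|\gtrsim K^{1/2}/L^2\to\infty$. By (A.8), $|e_n|/\mathbf V^{1/2}\to\infty$, so (8) fails when $e_n$ is deleted. ∎
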